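# Span-Informed Bounds: Certified POMDP Planning When Old States Carry Bounded Information

Claude

*Autonomous unpublished manuscript*

## Abstract

Informed bounds over-approximate the value of a POMDP by disclosing the hidden state after a delay. One persistent hidden bit can keep them loose until the delay is comparable to the horizon. We show that tight bounds remain tractable as long as the disclosed state carries a *bounded* amount of information. Suppose that, under every prior and policy, the state $\tau$ steps ago carries at most $B$ bits about the current state, given the actions and observations in between. For fixed $\tau$ and $B$, we compute upper and lower value bounds that differ by at most $\epsilon$, in time quasi-polynomial in the model size, the effective horizon and $1/\epsilon$. The time is polynomial if the numbers of actions and observations are also fixed.

The algorithm needs only a more general *overlap* condition. We prove that this condition characterizes when beliefs are, on average, close to low-dimensional subspaces determined by the recent history, and we find the exact dimension it guarantees. The condition covers observable and decodable POMDPs, as well as POMDPs with bounded transition densities and arbitrary sensors.

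## 1 Introduction

A policy for a partially observable Markov decision process (POMDP) certifies a lower bound on the optimal value. To know that the policy is nearly optimal, a solver also needs an upper bound, and these are much harder to tighten.

The *fast informed bound* (FIB) [9] obtains an upper bound by telling the agent its state one step late. Krale et al. [13] introduce the *tighter informed bound* (TIB), which waits two steps, and show that it can accelerate the solver SARSOP. They note that each further step of delay multiplies the cost, and they give no guarantee on the remaining gap. This leaves the underlying question open: for which POMDPs can tight upper bounds be computed at a reasonable cost?

Longer delays alone do not answer it. If some hidden fact persists, then disclosing an old state gives that fact away, however old the state is. Belief grids [15] avoid this leak, but their size is exponential in the number of states.

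We show that the two approaches can be combined. Suppose that an old state leaks a bounded amount of information. Then, after a logarithmic number of further steps, the agent's belief is on average within an inverse-polynomial distance of a subspace of *constant* dimension. That subspace depends only on the recent actions and observations. It is spanned by a few of the beliefs that an informed agent could hold. A grid on these subspaces gives our *span-informed bound* (SIB).

The most general previous guarantee of this kind that we know is due to Dobson, Jog and Shiu [5], who extend Golowich, Moitra and Rohatgi [8]. They plan in quasi-polynomial time if the state can be guessed from one observation with constant probability. This requires a number of observations proportional to the number of states. Our condition only asks for a partially correct guess of the informed agent's *belief*, made from several observations. It can therefore hold because of sensing, because of transition noise, or because of a mixture of both.

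**Contributions.** We introduce the overlap condition and prove that it forces beliefs into low dimension at an exponential rate (Theorem 1). We construct SIB, which is sound for every POMDP and tight under overlap (Theorem 2). This yields a certified planner that is quasi-polynomial for fixed overlap parameters (Theorem 3). Finally, we identify classes that satisfy the condition, prove a converse to Theorem 1, and give conditional lower bounds on the running time (Section 5).

## 2 Problem Setting

**POMDPs.** A POMDP has $S$ states, $A$ actions and $O$ observations, with $AO\ge2$. It has a transition function $T(s'\mid s,a)$, an observation function $\mathsf O(o\mid a,s')$, rewards $R(s,a)$, an initial belief $b_0$ and a discount factor $\gamma\in(0,1)$. The *effective horizon* is $H=1/(1-\gamma)$.

We scale rewards so that every discounted return lies in $[0,1]$, and write $V(b)$ for the optimal value at belief $b$. The accuracy is $\epsilon\le1/2$. All numbers are rational, and $\ell$ is the bit length of the input.

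**Windows and plans.** A *window* $w=a_1o_1\cdots a_ko_k$ is a sequence of actions and observations. We define
$$M_{ao}(s,s')=T(s'\mid s,a)\,\mathsf O(o\mid a,s'),\qquad M_w=M_{a_1o_1}\cdots M_{a_ko_k}.$$
A *$k$-step plan* $\pi$ is a deterministic history-dependent policy for $k$ steps. The set $W(\pi)$ contains the windows of length $k$ whose actions agree with $\pi$. The matrix $\sum_{w\in W(\pi)}M_w$ is stochastic. We write $R(b,\pi)$ for the expected discounted reward of these $k$ steps.

**Beliefs.** Beliefs are row vectors. From belief $b$, a window $w\in W(\pi)$ has probability $\Pr(w\mid b)=\|bM_w\|_1$ and leads to the posterior $b_{b,w}=bM_w/\Pr(w\mid b)$. If $b$ is concentrated on state $s$, we write $\Pr(w\mid s)$ and $b_{s,w}$, and call $b_{s,w}$ a *$k$-step belief*. Terms with zero probability are omitted from sums.

We write $\mathrm{TV}(b,b')=\frac12\|b-b'\|_1$, and $\operatorname{dist}$ for the $\ell_1$-distance to a subspace.

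**Problem statement.** Find a weak condition under which we can efficiently compute bounds $V^-(b_0)\le V(b_0)\le V^+(b_0)$ that differ by at most $\epsilon$.

## 3 Prior Methods

We use a variant of the Guessing POMDP of [13] as a running example.

**Example 1 (Persistent Guessing).** A uniformly random hidden bit is fixed at the start. The agent can wait, or it can guess the bit and move to a sink. A correct guess pays 1. There is only one observation, so the optimal value is $1/2$.

The state also contains a background variable $z\in\{1,\dots,n\}$, so $S=3n$. At each step, $z$ is redrawn uniformly from a set of at least $n/2$ values. This set may depend arbitrarily on the state and action. Other reward functions on these dynamics can make $z$ relevant.

### 3.1 Informed Bounds

The informed bound with delay $k$ is the value of an agent that additionally sees $s_{t-k}$ at time $t$. FIB and TIB correspond to $k=1$ and $k=2$. Computing the bound involves up to $S(AO)^k$ beliefs.

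*Running example.* The informed agent waits $k$ steps and then guesses correctly, earning $\gamma^k\ge1-k/H$. The bound is therefore off by at least $1/4$ for every $k\le H/4$.

### 3.2 Point Set Bounds

Point set bounds interpolate between finitely many beliefs. The optimized and entropy-based variants of TIB [13] interpolate between one-step beliefs. Uniform grids [15] guarantee any desired accuracy, but the exponent in their size grows linearly with $S$.

### 3.3 Observability and Decodability

A POMDP is *$\rho$-decodable* [5] if there are distributions $D(\cdot\mid a,o)$ over states with
$$\sum_o\mathsf O(o\mid a,s)\,D(s\mid a,o)\ge\rho\qquad\text{for all }s,a.$$
For finite horizon $H$, such POMDPs can be solved in time $\mathrm{poly}(\ell)\,(AOSH/\epsilon)^{O(\log(H/\epsilon)/\rho)}$ [5]. The observable POMDPs of [8] are decodable [5]. Summing the condition over $s$ shows that it requires $O\ge\rho S$.

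*Running example.* Persistent Guessing is only $1/(3n)$-decodable. Its belief never forgets the prior on the bit, and its transition matrices can have rank at least $n$.

## 4 Introducing the Span-Informed Bound

### 4.1 Overlap

Our condition compares the belief of an informed agent with a guess that uses only the window.

**Definition 1.** Let $C\ge1$ and $0<\rho\le1$. A POMDP has **$(\tau,C,\rho)$-overlap** if, for every $\tau$-step plan $\pi$, there are beliefs $q_w$ such that
$$\sum_{w\in W(\pi)}\Pr(w\mid s)\sum_y\min\{b_{s,w}(y),\,C\,q_w(y)\}\ \ge\ \rho\qquad\text{for every state }s.\tag{1}$$

The guesses $q_w$ may depend on $\pi$ but not on $s$. For $C=1$, the condition says that the guess has expected TV-distance at most $1-\rho$ from the informed belief. This distance may be close to 1. Every POMDP has $(1,S,1)$-overlap, so what matters is the size of the parameters.

*Running example.* Every transition probability is at most $2/n=6/S$. Uniform guesses therefore give $(1,6,1)$-overlap for every $n$.

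### 4.2 Beliefs Become Low-Dimensional

Fix a *width* $r\ge1$. For a window $w$, let $p_w(y)=\sum_sM_w(s,y)$. On vectors supported where $p_w>0$, define the inner product
$$\langle x,x'\rangle_w=\sum_{y:\,p_w(y)>0}\frac{x(y)\,x'(y)}{p_w(y)}.$$

We apply greedy Gram–Schmidt to the rows of $M_w$. In step $j$, pick the row whose component orthogonal to $g_1,\dots,g_{j-1}$ is longest, and call that component $g_j$. Stop after $r$ steps, or earlier if all components vanish. Let $L_w$ be the span of the $g_j$. **The space $L_w$ is spanned by at most $r$ of the beliefs $b_{s,w}$, and it depends on neither the prior nor the policy.**

**Theorem 1.** Assume $(\tau,C,\rho)$-overlap and $r+1>C/\rho$. Put $\delta=1-\frac{C}{\rho(r+1)}$. For every $m\ge1$, every belief $b$ and every $m\tau$-step plan $\pi$,
$$\sum_{w\in W(\pi)}\Pr(w\mid b)\,\operatorname{dist}(b_{b,w},L_w)\ \le\ S\,e^{-m\rho\delta^2/8}.$$

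Thus dimension $\lfloor C/\rho\rfloor$ suffices, and the exponential rate does not depend on $S$. Section 5.2 shows that this dimension cannot be lowered.

The proof is in Appendix A.2. Intuitively, we track the volumes spanned by $d=r+1$ rows of $M_w$. Over $\tau$ steps, a fraction $\rho$ of the mass in every direction passes into a part dominated by $Cq_w$. Such a part can preserve only $C$ dimensions' worth of volume. The volumes therefore shrink whenever $\rho d>C$.

### 4.3 Span-Informed Bound (SIB)

Fix a window length $k$, a width $r$ and a resolution $N$. Given a belief $b$ and a window $w$ of length $k$, we round the posterior in three steps.

1. Project $bM_w$ orthogonally onto $L_w$, obtaining $\bar x=\sum_jc_jg_j$.
2. Round each $c_j$ to the nearest multiple of $1/N$, obtaining $\hat x$.
3. Normalize the positive part of $\hat x$ to a belief $[b,w]$. If the positive part is zero, set $[b,w]=b_0$.

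Lemma 1 shows that $|c_j|\le1$. Hence all rounded beliefs lie in an explicit point set $\mathcal B\ni b_0$ with
$$|\mathcal B|\le1+(AO)^k(2N+1)^r.$$

**Definition 2.** The upper and lower **span-informed bounds** $V^+$ and $V^-$ are the fixed points of the operators
$$\mathcal H^\pm U(b)=\max_{\pi}\Big\{R(b,\pi)+\gamma^k\sum_{w\in W(\pi)}\Pr(w\mid b)\Big(U([b,w])\pm\mathrm{TV}\big(b_{b,w},[b,w]\big)\Big)\Big\},$$
where $\pi$ ranges over $k$-step plans.

Both operators are monotone $\gamma^k$-contractions on bounded functions, and they read $U$ only on $\mathcal B$. As with FIB and TIB, a finite precomputation thus yields a bound at every belief.

**Theorem 2.** SIB has the following properties.

1. **Soundness:** For every POMDP and all $k,r,N$, we have $V^-\le V\le V^+$. A finite-state controller obtained from $V^-$ achieves at least $V^-(b_0)$.
2. **Tightness:** Under the assumptions of Theorem 1 and with $k=m\tau$, every belief $b$ satisfies
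$$V^+(b)-V^-(b)\le2HS\Big(e^{-m\rho\delta^2/8}+\frac r{2N}\Big).$$

**Complexity analysis.** On $\mathcal B$, each bound is the value of a finite MDP whose states consist of a point and an unfinished window. Choosing the parameters gives our main result.

**Theorem 3.** There is an algorithm that, given a POMDP and $\epsilon$, returns bounds $V^-(b_0)\le V(b_0)\le V^+(b_0)$ with gap at most $\epsilon$, and an $\epsilon$-optimal controller. If the POMDP has $(\tau,C,\rho)$-overlap, the algorithm runs in time
$$\mathrm{poly}(\ell)\cdot(AO)^{O\left(\frac\tau\rho\log\frac{SH}\epsilon\right)}\cdot\Big(\frac{SH}\epsilon\Big)^{O(C/\rho)}.$$
It is deterministic and does not need to know $\tau$, $C$ or $\rho$.

For fixed $\tau,C,\rho$, this time is quasi-polynomial. If $A$ and $O$ are fixed too, it is polynomial in $\ell$, $H$ and $1/\epsilon$.

*Running example.* Width 11 and windows of length $O(\log(nH/\epsilon))$ suffice. SIB is then $\epsilon$-tight in polynomial time, for every reward function on these dynamics with returns in $[0,1]$.

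**Finite horizons.** Theorem 3 also holds for a finite horizon $H$ with time-dependent dynamics, provided every block of $\tau$ steps satisfies (1). The proof of Theorem 1 treats each block separately. We use one point set per window boundary and replace the fixed point by backward induction. There are at most $H$ roundings, which gives the same gap.

## 5 Scope of the Guarantee

We address three questions.

- **(Q1) Coverage.** Which POMDPs have overlap with small parameters?
- **(Q2) Necessity.** Could a weaker condition give Theorem 1?
- **(Q3) Cost.** Is the exponential dependence on $C$ and $\tau$ avoidable?

### 5.1 Coverage

**Proposition 4.** Each of the following conditions implies overlap.

(a) **Decodability.** A $\rho$-decodable POMDP has $(1,1,\rho)$-overlap.

(b) **A sensed part and a noisy part.** Let the states be pairs $(x,y)$. Suppose there are distributions $D(\cdot\mid a,o)$ over $x$ and $\nu_{a,x}$ over $y$ such that, for all $s,a,x,y$,
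$$\sum_o\mathsf O(o\mid a,(x,y))\,D(x\mid a,o)\ge\rho,\qquad T(x,y\mid s,a)\le C\,T_X(x\mid s,a)\,\nu_{a,x}(y),$$
where $T_X$ is the $x$-marginal of $T$. Then the POMDP has $(1,2C/\rho,\rho/2)$-overlap.

(c) **Any nontrivial forgetting.** Suppose that $\mathbb E\,\mathrm{TV}(b_{s_0,w},b_{b,w})\le1-\rho$ for every prior $b$ and $\tau$-step plan, where $s_0\sim b$. Then the POMDP has $(\tau,1,\rho)$-overlap.

(d) **Bounded information.** Suppose that the conditional mutual information $I(s_0;s_\tau\mid w)$ is at most $B$ bits for every prior and $\tau$-step plan. Then the POMDP has $(\tau,4^{B+1},1/2)$-overlap.

Part (d) and Theorem 3 give the result stated in the abstract.

**Bounded transition densities suffice, whatever the sensors.** Take $x$ to be trivial in (b). The assumption becomes $T(s'\mid s,a)\le C\nu_a(s')$, and the running time is
$$\mathrm{poly}(\ell)\,(AO)^{O(\log(SH/\epsilon))}\,(SH/\epsilon)^{O(C)}.$$
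Such POMDPs need not be mixing, decodable or of low rank. In general, (b) lets a noisy component interact with a sensed one. It also allows any hidden component with at most $C$ values, such as a latent context.

**For decodable POMDPs, the base of the running time shrinks.** By (a), our time is $\mathrm{poly}(\ell)\,(AO)^{O(\log(SH/\epsilon)/\rho)}$. When $H/\epsilon\ge S$, this removes $S$, $H$ and $\epsilon$ from the base in the bound of [5]. When $H/\epsilon$ is much smaller than $S$, their bound can be better.

### 5.2 Necessity

Define the best error achievable with $r$-dimensional subspaces as
$$\eta_r(k)=\inf_{(L'_w)}\ \max_{s,\pi}\sum_{w\in W(\pi)}\Pr(w\mid s)\operatorname{dist}(b_{s,w},L'_w).$$
Here $\pi$ ranges over $k$-step plans, and each $L'_w$ is an arbitrary subspace of dimension at most $r$.

**Theorem 5.** For every POMDP and $r\ge1$, the following are equivalent.

1. The POMDP has $(\tau,C,\rho)$-overlap for some parameters with $C/\rho<r+1$.
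2. $\eta_r(k)<\frac1{2r+2}$ for some $k\ge1$.
3. $\eta_r(k)$ tends to zero exponentially in $k$.

**The dimension in Theorem 1 is exact.** Consider $n\ge2$ states that never change and emit the same observation. This POMDP has $(1,1,1/n)$-overlap, so dimension $n$ suffices. Summing (1) over states shows that every overlap has $C/\rho\ge n$. Hence $\eta_{n-1}(k)\ge1/(2n)$ for all $k$.

Theorem 5 characterizes low-dimensional approximability of beliefs. It does not say that POMDPs without small overlap parameters are always hard.

### 5.3 Cost

**Proposition 6.** Assume the Exponential Time Hypothesis (ETH), and let $K=\ell+H/\epsilon$. No algorithm approximates $V(b_0)$ within $\epsilon$ in time $2^{o(C)+\mathrm{polylog}\,K}$ on all POMDPs with $(1,C,1)$-overlap. None does so in time $2^{o(\tau)+\mathrm{polylog}\,K}$ on all POMDPs with $(\tau,1,1)$-overlap.

In the finite-horizon setting with growing $A$ and $O$, ETH also rules out polynomial time for fixed overlap parameters. This follows from Proposition 4(a) and the lower bound of [8], which applies to decodable POMDPs [5].

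## 6 Related Work

Our point set extends the one-step beliefs of Krale et al. [13] to linear combinations of a few $k$-step beliefs. We do not claim that SIB is pointwise tighter than TIB. Since both are sound, a solver can use their minimum.

Finite-window guarantees usually rest on *filter stability*, meaning that the belief forgets its prior. This is known under Dobrushin-type conditions [12, 17] and under observability [8]. It corresponds to width one in Theorem 5. For uncontrolled models, the role of nearly rank-one products goes back to Kaijser [11]; see also [4]. Golowich et al. [8] ask for tractable multi-step conditions, and for conditions that allow fewer observations than states. Overlap provides both.

The closest work is that of Dobson et al. [5], which also avoids filter stability. They split each observation into a part that reveals the state and a remainder, and discretize the distribution of the last revelation time. Our splitting of $M_w$ is related to theirs. However, our dominated part need not reveal anything or have low rank, and our grid dimension does not grow with $H/\epsilon$.

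Burago et al. [2] handle deterministic observations with small preimages, and Hsu et al. [10] bound planning time by a covering number of the reachable beliefs. Belief compression [18] seeks one low-dimensional representation for the whole model, whereas our subspace changes with the window.

The proof draws on several known ideas. Domination by a fixed measure is the classical route to quasi-compactness of a single Markov kernel [6, 19], and Theorem 1 can be read as an analogue for controlled filters. Determinants are used to prove exponential forgetting for quantum trajectories in [1]. The observation that isotropic vectors cannot concentrate in one direction is central to higher-order Cheeger inequalities [14]. Greedy Gram–Schmidt is the pivoting rule of [3].

## 7 Conclusion

Tight POMDP bounds do not require an old state to become useless. It is enough that the state carries boundedly many bits about the present, under every prior and plan. The remaining influence of the past then fits in a few real coordinates, which SIB tracks on a grid.

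Our results are theoretical. The constants are large, and we have not evaluated SIB empirically. Overlap is also required of all plans, so an idle action that preserves many indistinguishable states forces large parameters. A natural next step is a guarantee that involves only the plans a solver actually explores.

## References

[1] T. Benoist, M. Fraas, Y. Pautrat, C. Pellegrini. Invariant measure for quantum trajectories. *Probab. Theory Relat. Fields*, 2019.

[2] D. Burago, M. de Rougemont, A. Slissenko. On the complexity of partially observed Markov decision processes. *Theor. Comput. Sci.*, 1996.

[3] P. Businger, G. Golub. Linear least squares solutions by Householder transformations. *Numer. Math.*, 1965.

[4] P. Chigansky, R. van Handel. A complete solution to Blackwell's unique ergodicity problem for hidden Markov chains. *Ann. Appl. Probab.*, 2010.

[5] O. Dobson, V. Jog, C. H. M. Shiu. Quasipolynomial-time planning for decodable POMDPs. arXiv:2611.09778, 2026.

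[6] J. L. Doob. *Stochastic Processes*, Chapter V. Wiley, 1953.

[7] R. Impagliazzo, R. Paturi, F. Zane. Which problems have strongly exponential complexity? *JCSS*, 2001.

[8] N. Golowich, A. Moitra, D. Rohatgi. Planning in observable POMDPs in quasipolynomial time. arXiv:2201.04735, 2022.

[9] M. Hauskrecht. Value-function approximations for partially observable Markov decision processes. *JAIR*, 2000.

[10] D. Hsu, W. S. Lee, N. Rong. What makes some POMDP problems easy to approximate? *NIPS*, 2007.

[11] T. Kaijser. A limit theorem for partially observed Markov chains. *Ann. Probab.*, 1975.

[12] A. D. Kara, S. Yüksel. Near optimality of finite memory feedback policies in partially observed Markov decision processes. *JMLR*, 2022.

[13] M. Krale, W. Koops, S. Junges, T. D. Simão, N. Jansen. Tighter value-function approximations for POMDPs. *AAMAS*, 2025.

[14] J. R. Lee, S. Oveis Gharan, L. Trevisan. Multiway spectral partitioning and higher-order Cheeger inequalities. *JACM*, 2014.

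[15] W. S. Lovejoy. Computationally feasible bounds for partially observed Markov decision processes. *Oper. Res.*, 1991.

[16] M. Marcus, L. Lopes. Inequalities for symmetric functions and Hermitian matrices. *Canad. J. Math.*, 1957.

[17] C. McDonald, S. Yüksel. Exponential filter stability via Dobrushin's coefficient. *Electron. Commun. Probab.*, 2020.

[18] P. Poupart, C. Boutilier. Value-directed compression of POMDPs. *NIPS*, 2002.

[19] K. Yosida, S. Kakutani. Operator-theoretical treatment of Markoff's process and mean ergodic theorem. *Ann. Math.*, 1941.

## A Proofs

### A.1 Auxiliary Lemmas

For a positive semidefinite matrix $X$, let $e_d(X)$ be the sum of its $d\times d$ principal minors. It is zero if $d$ exceeds the size of $X$. We use the inequality of Marcus and Lopes [16]: for positive semidefinite $X$ and $Y$,
$$e_d(X+Y)^{1/d}\ge e_d(X)^{1/d}+e_d(Y)^{1/d}.\tag{2}$$
In particular, $e_d^{1/d}$ is monotone in the semidefinite order $\preceq$.

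Throughout, $d=r+1$. For a window $w$, let $G_w$ be the $S\times S$ Gram matrix of the rows of $M_w$ under $\langle\cdot,\cdot\rangle_w$. Define
$$\Phi(w)=e_d(G_w)^{1/d},\qquad Z_w=\sum_yp_w(y).$$
The empty window has $G=I$, so $\Phi(\emptyset)=\binom Sd^{1/d}\le S$. Every plan satisfies $\sum_{w\in W(\pi)}Z_w=S$.

**Lemma 1.** Let $b$ be a belief and $\bar x=\sum_jc_jg_j$ the orthogonal projection of $bM_w$ onto $L_w$. Then
$$|c_j|\le1,\qquad\|g_j\|_1\le Z_w,\qquad\|bM_w-\bar x\|_1\le\sqrt{\Phi(w)Z_w}.$$

*Proof.* By linearity and convexity, we may assume that $bM_w$ is a row of $M_w$. Cauchy–Schwarz gives $\|x\|_1\le\|x\|_w\sqrt{Z_w}$ for every $x$ supported where $p_w>0$.

In step $j$, the row's remaining component is no longer than $g_j$. Its coefficient along $g_j$ is $c_j$, so $|c_j|\le1$.

Since $M_w(s,y)\le p_w(y)$, every row has squared norm at most $Z_w$. So does every $g_j$, and therefore $\|g_j\|_1\le Z_w$.

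If all components vanish within $r$ steps, the last claim is trivial. Otherwise, run one more step to obtain $g_d$. The norms $\|g_j\|_w$ are non-increasing. The product of their squares is the principal minor of $G_w$ on the $d$ chosen rows. Hence
$$\|bM_w-\bar x\|_w^{2d}\le\|g_d\|_w^{2d}\le\prod_{j\le d}\|g_j\|_w^2\le\Phi(w)^d.\qquad\square$$

The next lemma is the core of the paper.

**Lemma 2.** Assume $(\tau,C,\rho)$-overlap and $d>C/\rho$. Put $\delta=1-C/(\rho d)$. For every window $v$ and $\tau$-step plan $\pi$,
$$\sum_{w\in W(\pi)}\Phi(vw)\le e^{-\rho\delta^2/4}\,\Phi(v).$$

*Proof.* Write $p=p_v$. Sums over $x$ range over states with $p(x)>0$. Let $\phi(x)\in\mathbb R^S$ be column $x$ of $M_v$ divided by $p(x)$, so that
$$G_v=\sum_xp(x)\,\phi(x)\phi(x)^\top.$$
For $w\in W(\pi)$, write $p'=p_{vw}=pM_w$. Sums involving $\phi'$ range over states $y$ with $p'(y)>0$, and
$$G_{vw}=\sum_yp'(y)\,\phi'(y)\phi'(y)^\top,\qquad\text{where}\quad\phi'(y)=\sum_x\frac{p(x)M_w(x,y)}{p'(y)}\,\phi(x).\tag{3}$$
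Thus each $\phi'(y)$ is a convex combination of the vectors $\phi(x)$.

*Step 1: splitting the window.* Let $\kappa=\delta/2$ and $u_w(x)=\Pr(w\mid x)$. Define the nonnegative matrices
$$E_w(x,y)=\kappa\min\{M_w(x,y),\,C\,u_w(x)\,q_w(y)\},\qquad F_w=M_w-E_w.$$
Let $f_w(x)=\sum_yF_w(x,y)$. Then $f_w(x)\ge(1-\kappa)u_w(x)$. Condition (1) gives $\sum_wf_w(x)\le1-\kappa\rho$ for every $x$. Consequently,
$$K_w:=\sum_xp(x)f_w(x)\,\phi(x)\phi(x)^\top\qquad\text{satisfies}\qquad\sum_wK_w\preceq(1-\kappa\rho)\,G_v.\tag{4}$$

*Step 2: comparing minors.* Fix $w$ and a set $I$ of $d$ states. We claim that the principal submatrices on $I$ satisfy
$$\det G_{vw}[I]\le\Big(1+\frac{\kappa C}{(1-\kappa)d}\Big)^d\det K_w[I].\tag{5}$$
Restrict $\phi$ and $\phi'$ to the coordinates in $I$.

Suppose first that $K_w[I]$ is singular. Then some nonzero vector is orthogonal to every $\phi(x)$ with $f_w(x)>0$, and hence to every $\phi(x)$ with $u_w(x)>0$. By (3), it is orthogonal to every $\phi'(y)$. Both sides of (5) are then zero.

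Otherwise, put $\psi=K_w[I]^{-1/2}\phi$ and $\psi'=K_w[I]^{-1/2}\phi'$. Then
$$\sum_xp(x)f_w(x)\,\psi(x)\psi(x)^\top=I_d,\qquad\sum_xp(x)u_w(x)\,\psi(x)\psi(x)^\top\preceq\frac{I_d}{1-\kappa}.\tag{6}$$
For each $y$, choose a Euclidean unit vector $\xi_y$ with $\langle\psi'(y),\xi_y\rangle=|\psi'(y)|$. Jensen's inequality in (3), followed by the splitting $M_w=F_w+E_w$, gives
$$\begin{aligned}
p'(y)\,|\psi'(y)|^2&\le\sum_xp(x)M_w(x,y)\,\langle\psi(x),\xi_y\rangle^2\\
&\le\sum_xp(x)F_w(x,y)\,|\psi(x)|^2+\kappa C\,q_w(y)\sum_xp(x)u_w(x)\,\langle\psi(x),\xi_y\rangle^2.
\end{aligned}$$
Now sum over $y$ and apply (6). The first terms add up to at most $d$. The second terms add up to at most $\kappa C/(1-\kappa)$, because $q_w$ sums to one.

The matrix $\sum_yp'(y)\psi'(y)\psi'(y)^\top$ therefore has trace at most $d+\kappa C/(1-\kappa)$. Its determinant is $\det G_{vw}[I]/\det K_w[I]$. The AM–GM inequality for its eigenvalues proves (5).

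*Step 3: summing.* Sum (5) over $I$ and take $d$-th roots. Then sum over $w$, using (2) and (4):
$$\sum_w\Phi(vw)\le\Big(1+\frac{\kappa C}{(1-\kappa)d}\Big)(1-\kappa\rho)\,\Phi(v).$$
Since $C/d=\rho(1-\delta)$, the logarithm of the factor is at most
$$\kappa\rho\Big(\frac{1-\delta}{1-\kappa}-1\Big)=-\frac{\kappa\rho(\delta-\kappa)}{1-\kappa}\le-\frac{\rho\delta^2}4.\qquad\square$$

### A.2 Low Dimension

**Proof of Theorem 1.** After any window $v$ of length $j\tau$ with $j<m$, the next $\tau$ steps of $\pi$ form a $\tau$-step plan. Induction with Lemma 2 gives
$$\sum_{w\in W(\pi)}\Phi(w)\le Se^{-m\rho\delta^2/4}.$$
Let $\bar x_w$ be the projection of $bM_w$ onto $L_w$. Lemma 1 and Cauchy–Schwarz yield
$$\sum_{w\in W(\pi)}\|bM_w-\bar x_w\|_1\le\Big(\sum_w\Phi(w)\Big)^{1/2}\Big(\sum_wZ_w\Big)^{1/2}\le Se^{-m\rho\delta^2/8}.\tag{7}$$
Finally, $\Pr(w\mid b)\operatorname{dist}(b_{b,w},L_w)=\operatorname{dist}(bM_w,L_w)$, which is at most the corresponding term in (7). $\square$

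### A.3 Span-Informed Bound

**Proof of Theorem 2.** *Soundness.* The value of a fixed policy is linear in the belief, with coefficients in $[0,1]$. It therefore differs by at most $\mathrm{TV}(b,b')$ between beliefs $b$ and $b'$, and so does $V$. The $k$-step Bellman equation gives $\mathcal H^-V\le V\le\mathcal H^+V$. Iterating these monotone contractions gives $V^-\le V\le V^+$.

The controller works as follows. At a point $b\in\mathcal B$, it executes a plan $\pi_b$ that attains the maximum in $\mathcal H^-V^-(b)$. After seeing $w$, it moves to $[b,w]$, which is defined even if $\Pr(w\mid b)=0$.

Let $J(b)$ be its value when it starts at point $b$ and the state has distribution $b$. The same Lipschitz property gives
$$J(b)\ge R(b,\pi_b)+\gamma^k\sum_w\Pr(w\mid b)\Big(J([b,w])-\mathrm{TV}(b_{b,w},[b,w])\Big).$$
The function $V^-$ satisfies this relation with equality. Hence $\min_{\mathcal B}(J-V^-)\ge\gamma^k\min_{\mathcal B}(J-V^-)$, so $J\ge V^-$ on $\mathcal B$.

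*Tightness.* Let $x=bM_w\ne0$, and let $\hat x^+$ be the positive part of $\hat x$. If $\hat x^+\ne0$, then
$$\Pr(w\mid b)\,\big\|b_{b,w}-[b,w]\big\|_1\le\|x-\hat x^+\|_1+\big|\|x\|_1-\|\hat x^+\|_1\big|\le2\|x-\hat x\|_1.$$
If $\hat x^+=0$, the outer inequality still holds, because $\|x-\hat x\|_1\ge\|x\|_1$.

By Lemma 1, $\|\bar x-\hat x\|_1\le rZ_w/(2N)$. Together with (7), this shows for every belief and plan that
$$\sum_w\Pr(w\mid b)\,\mathrm{TV}(b_{b,w},[b,w])\le\Delta:=Se^{-m\rho\delta^2/8}+\frac{rS}{2N}.$$
Evaluating $\mathcal H^-$ at a maximizing plan of $\mathcal H^+$ gives
$$\|V^+-V^-\|_\infty\le\gamma^k\big(\|V^+-V^-\|_\infty+2\Delta\big).$$
The gap is thus at most $2\gamma^k\Delta/(1-\gamma^k)\le2H\Delta$. $\square$

**Proof of Theorem 3.** Choose
$$r=\min\{\lceil2C/\rho\rceil-1,\ S\},\qquad m=\Big\lceil\frac{32}\rho\ln\frac{4SH}\epsilon\Big\rceil,\qquad N=\Big\lceil\frac{2rSH}\epsilon\Big\rceil,\qquad k=m\tau.$$
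If $r<S$, then $\delta\ge1/2$, and Theorem 2 gives a gap of at most $\epsilon$. If $r=S$, the projection is exact. Only the rounding error remains, and it contributes at most $\epsilon/2$.

Greedy Gram–Schmidt compares squared norms, so it runs in exact rational arithmetic. All points and transition probabilities have bit length polynomial in $\ell$, $k$ and $\log N$. The two MDPs have $O(|\mathcal B|(AO)^k)$ states and can be solved exactly by linear programming. The total time is polynomial in $\ell$ and $(AO)^k(2N+1)^r$. Since $r\le S$, this is the claimed bound.

If the overlap parameters are unknown, try all triples $(k,r,N)$ in increasing order of $(AO)^k(2N+1)^r$. Stop when the computed gap at $b_0$ is at most $\epsilon$. Soundness makes the output correct, and the search adds only polynomial overhead. $\square$

### A.4 Scope of the Guarantee

**Proof of Proposition 4.** (a) Take $q_{ao}=D(\cdot\mid a,o)$. Since $\min\{\alpha,\beta\}\ge\alpha\beta$ on $[0,1]$, the left side of (1) is at least
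$$\sum_yT(y\mid s,a)\sum_o\mathsf O(o\mid a,y)\,D(y\mid a,o)\ge\rho.$$

(b) Fix the action and omit it from the notation. Define
$$n_x(o)=\sum_y\nu_x(y)\,\mathsf O(o\mid x,y),\qquad q_o(x,y)=D(x\mid o)\,\frac{\nu_x(y)\,\mathsf O(o\mid x,y)}{n_x(o)}.$$
If $n_x(o)=0$, replace the fraction by any distribution over $y$.

Fix $s$, and let $t(x,y,o)=M_o(s,(x,y))\,D(x\mid o)$. This function has total mass at least $\rho$. It is at most $M_o(s,(x,y))$, and also at most $C\,T_X(x\mid s)\,n_x(o)\,q_o(x,y)$.

Call $(x,o)$ *bad* if $\Pr(x,o\mid s)<\frac\rho2T_X(x\mid s)\,n_x(o)$. Bad pairs have total probability at most $\rho/2$. On all other pairs,
$$t(x,y,o)\le\frac{2C}\rho\Pr(o\mid s)\,q_o(x,y).$$
These pairs contribute at least $\rho/2$ to (1) with constant $2C/\rho$.

(c), (d) Fix $\pi$ and average the left side of (1) over $s\sim b$. The result is linear in $b$, and concave and continuous in $(q_w)$. By the minimax theorem, it suffices to find suitable guesses for each prior $b$ separately. We take $q_w=b_{b,w}$.

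For (c), the average with $C=1$ equals $1-\mathbb E\,\mathrm{TV}(b_{s_0,w},b_{b,w})\ge\rho$.

For (d), let $f=b_{s_0,w}(s_\tau)/b_{b,w}(s_\tau)$, so that $\mathbb E\log_2f\le B$. Because $t\log_2(1/t)\le1$ on $[0,1]$, the negative part of $\log_2f$ has expectation at most 1. Its positive part therefore has expectation at most $B+1$. By Markov's inequality, $f\le4^{B+1}$ with probability at least $1/2$. The average in (1) with $C=4^{B+1}$ is at least this probability. $\square$

**Proof of Theorem 5.** The implication (3) ⇒ (2) is immediate.

For (1) ⇒ (3), write a window of length $k$ as $vw$, where $w$ has length $\tau\lfloor k/\tau\rfloor$, and set $L'_{vw}=L_w$. Condition on $v$ and apply Theorem 1 with prior $b_{s,v}$.

For (2) ⇒ (1), choose subspaces $L'_w$ with error $\eta<1/(2r+2)$. Enlarging them if necessary, assume they are nonzero. By Auerbach's lemma, $L'_w$ has a basis $v_1,\dots,v_j$ with $\|v_i\|_1=1$ in which every vector $v$ has coefficients of absolute value at most $\|v\|_1$. Put $q_w=\frac1j\sum_i|v_i|$. Then every $v\in L'_w$ with $\|v\|_1\le1$ satisfies $v\le r\,q_w$ entrywise.

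Let $c$ be a belief, $v\in L'_w$ a nearest point to it, and $e=\|c-v\|_1$. The vector $v'=v/(1+e)$ has norm at most 1 and satisfies $\|c-v'\|_1\le2e$. Hence
$$\sum_y\min\{c(y),r\,q_w(y)\}=1-\sum_y\big(c(y)-r\,q_w(y)\big)^+\ge1-2e.$$
Taking $c=b_{s,w}$ and averaging over $w$ gives $(k,r,1-2\eta)$-overlap. Our choice of $\eta$ ensures $r/(1-2\eta)<r+1$. $\square$

**Proof of Proposition 6.** We use the standard encoding of satisfiability as a blind planning problem. Under ETH, 3-SAT with $n$ variables and $m=O(n)$ clauses cannot be solved in time $2^{o(n)}$ [7].

The states are a sink and pairs $(i,j)$, where $1\le i\le n+1$ and $j$ is a clause or the symbol $\top$. The initial state is $(1,j)$ for a uniformly random clause $j$.

For $i\le n$, the action assigns a value to variable $i$ and increments $i$. It replaces $j$ by $\top$ if the assignment satisfies clause $j$. From $(n+1,j)$ the process moves to the sink, with reward 1 exactly when $j=\top$. The observation reveals only $i$, or that the sink has been reached.

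With $\gamma=1-1/n$ and $n\ge2$, the value is $\gamma^n\ge1/4$ times the largest satisfiable fraction of clauses. Accuracy $\epsilon=1/(10m)$ therefore decides satisfiability, and $K$ is polynomial in $n$.

Guessing uniformly among the at most $m+1$ states consistent with the observation gives $(1,m+1,1)$-overlap. Every state reaches the sink within $n+1$ steps, which gives $(n+1,1,1)$-overlap. Either algorithm in the statement would thus solve 3-SAT in time $2^{o(n)}$. $\square$
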